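# A Time and Space Efficient Junction Tree Architecture Without Inverses

Claude

*Autonomous unpublished manuscript*

## Abstract

The ARCH-2 architecture of Pasteris computes all the messages leaving a junction tree vertex in time almost linear in $N$, the number of labellings of the vertex plus the total size of its factors and incoming messages. It uses both division and subtraction. Unlike Shafer-Shenoy propagation, it is therefore not defined over general semirings, such as the max-product semiring. This paper determines the price of giving up these two operations. We describe a deterministic architecture, valid over every commutative semiring, which up to factors polynomial in the width has the space requirement of Shafer-Shenoy propagation and takes a time of $N^\gamma$. Here $\gamma=1.1631\ldots$ solves $h(1/\gamma)=\log_2(3/2)$, where $h$ is the binary entropy. We then prove that, over every commutative semiring that is not a ring, no circuit of additions and multiplications has a smaller exponent. More generally, we find the optimal exponent for a vertex of $n$ boolean variables as a function of the total table size. The loss against ARCH-2 is exponential precisely when that size grows at a rate strictly between $2^{n/2}$ and $3^n$.

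## 1 Introduction

A junction tree vertex with $n$ boolean variables receives $k$ tables, its factors and incoming messages, and must marginalise their product onto the domain of each table. Let $V$ be the total size of the tables and let $N:=2^n+V$. Shafer-Shenoy propagation [2] spends a time of up to order $k^2 2^n$ on this task, and Hugin propagation [3] spends order $k2^n$. Pasteris [1] gave an architecture, ARCH-1, with the speed of the second and the space of the first. He then gave ARCH-2, which up to a factor of $n$ needs a time of only $N$ and a space of only $V$.

ARCH-2 multiplies tables through a transform that divides (the p-dual) and marginalises through a transform whose inverse subtracts (the m-dual). Shafer-Shenoy propagation does neither, and so works over any commutative semiring [5]. This is why it also computes max-marginals, and why it suffers no cancellation in floating point arithmetic. We ask how much of the speed of ARCH-2 can be kept at this level of generality.

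We introduce two architectures. The first, SEMI-1, has the optimal worst-case time exponent for every growth rate of $V$. The second, SEMI-2, keeps the optimal exponent in terms of $N$, which is $\gamma=1.1631\ldots$, and needs a space almost linear in $V$. The matching lower bound holds separately for the two halves of ARCH-2. Computing just the normalising constant costs $N^{\gamma-o(1)}$, and so does marginalising a product table that is supplied for free.

The usual inverse-free treatment of a high-degree vertex is Shenoy's binary join tree [4], in which the tables are combined in stages. Similar trees are used for group-by queries in databases [6]. Our architectures also use such a tree, and what is new is its construction and its optimality. Yates's method [7] handles all subsets of the vertex at once in a time of about $3^n+V$, which gives the exponent $1.585$. Conditioning on all but $\log_3N$ variables first, in the manner of [8], lowers this to $2-\log_32\approx1.369$. We know of no better published bound.

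Kaski, Koivisto and Korhonen [9] asked the analogous question of whether subtraction is needed for summation over disjoint sets. Afrati, Sharma, Ullman and Ullman [10] used covering designs to compute all marginals of a fixed order in one round of MapReduce. They need a covering with one block size, whereas we need nested coverings that are nearly optimal at all block sizes together. Li and Ye [11] prove a degree trade-off for OR circuits for the complete partial match matrix. Our hard instances are instead sparse random families of sets. Tight monotone bounds in terms of treewidth are known for homomorphism polynomials of fixed graphs [12], following Jerrum and Snir [13]. Bounds of that kind count the labellings of a vertex, of which there are only $2^n$ here. The cost that we measure lies above $2^n$ and comes from the number of tables.

We count a semiring operation or a memory access as one step, and a semiring element as one unit of space. The lower bounds concern circuits, that is, computations that handle table entries only by adding and multiplying them.

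Section 2 fixes notation. Section 3 recalls the junction tree algorithm and states the results. Section 4 shows how to run Shafer-Shenoy propagation on a tree of subsets without storing all its messages. Sections 5 and 6 describe and analyse SEMI-1 and SEMI-2. Section 7 proves the lower bounds, and Section 8 supplies the remaining implementation details.

---

## 2 Preliminaries

### 2.1 Basic Notation

We write $\mathcal P(X)$ for the power-set of $X$. Logarithms have base 2, and $h(p):=-p\log p-(1-p)\log(1-p)$. We use the standard estimate

$$\frac{2^{a\,h(b/a)}}{a+1}\le\binom ab\le 2^{a\,h(b/a)}.\tag{1}$$

The notation $\mathcal O^*$ hides a factor polynomial in $n$ or, for a whole junction tree, in its width.

### 2.2 Potentials

Throughout, $R$ is a commutative semiring with $0$ and $1$. It is a *ring* if $1$ has an additive inverse. The sum-product semiring $(\mathbb R_{\ge0},+,\times)$, the max-product semiring $(\mathbb R_{\ge0},\max,\times)$ and the boolean semiring $\mathbb B:=(\{0,1\},\vee,\wedge)$ are not rings.

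As in [1], a labelling is identified with the set of variables labelled $1$. A *potential* on $X$ is a map $\Phi:\mathcal P(X)\to R$, and we write $\sigma(\Phi):=X$. The potential on $X$ with constant value $1$ is $\mathbf 1_X$. For $\Phi$ on $X$, $\Phi'$ on $X'$ and $D\subseteq X$, the product and the marginal are

$$[\Phi\Phi'](A):=\Phi(A\cap X)\,\Phi'(A\cap X'),\qquad \Phi^{\triangledown D}(Y):=\sum_{A\subseteq X:\,A\cap D=Y}\Phi(A).$$

Marginals can be taken in stages, and distributivity gives

$$(\Phi\Phi')^{\triangledown D}=\Phi^{\triangledown D}\,\Phi'\qquad\text{if }\sigma(\Phi')\subseteq D\subseteq\sigma(\Phi).\tag{2}$$

### 2.3 Circuits

A *circuit over $R$* is a sequence of nodes. Each node is an input variable, a constant from $R$, or a *gate* that adds or multiplies two earlier nodes. A circuit *computes* some functions if each of them agrees, on all inputs from $R$, with one of its nodes. Agreement as formal polynomials is not required. A circuit over $\mathbb B$ is a monotone boolean circuit.

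### 2.4 Junction Trees

A *junction tree* $\mathcal J$ is a tree whose vertices are sets of variables, such that the vertices containing any one variable form a connected subtree. Its *width* $w$ is the largest cardinality of a vertex. Each vertex $C$ carries a collection $\mathcal F(C)$ of *factors*, which are potentials on subsets of $C$. We define

$$N_{\mathcal J}:=\sum_{C}\Big(2^{|C|}+\sum_{\Lambda\in\mathcal F(C)}2^{|\sigma(\Lambda)|}\Big).$$

Over the nonnegative reals, ARCH-2 takes a time of $\mathcal O^*(N_{\mathcal J})$ [1].

---

## 3 The Junction Tree Algorithm

The message from a vertex $C$ to a neighbour $E$ is

$$M_{C\to E}:=\Big(\mathbf 1_C\prod_{\Lambda\in\mathcal F(C)}\Lambda\prod_{H\ne E}M_{H\to C}\Big)^{\triangledown C\cap E},$$

where $H$ ranges over the neighbours of $C$. Messages are passed inward to a root and then outward. The unnormalised marginal of a variable $x\in C$ is the $\{x\}$-marginal of the product of $\mathbf 1_C$, the factors of $C$ and all the messages into $C$ [2, 5]. All the work at a vertex is thus an instance of the following operation.

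**Operation 1.** The input is a set $C$ of cardinality $n$, subsets $D_1,\dots,D_k$ of $C$ (repeats allowed), and a potential $\Upsilon_i$ on each $D_i$. We must compute, for every $i$,

$$\Theta_i:=\Big(\mathbf 1_C\prod_{j\neq i}\Upsilon_j\Big)^{\triangledown D_i}.$$

The *volume* of the instance is $V:=\sum_i2^{|D_i|}$, and its *size* is $N:=2^n+V$.

Let $\Gamma:=\mathbf 1_C\prod_i\Upsilon_i$. The corresponding operation in [1] asks for $\Gamma^{\triangledown D_i}$ and obtains the messages from it by division. By (2) we have $\Gamma^{\triangledown D_i}=\Theta_i\Upsilon_i$, so Operation 1 yields these marginals as well. Summing one of them gives the *total*

$$Z:=\sum_{A\subseteq C}\prod_{i=1}^k\Upsilon_i(A\cap D_i).$$

We now define the exponents that appear in the results.

**Definition 2.** For $\theta\ge0$ let

$$g(\theta):=(1+\theta)\Big(\log3-h\big(\tfrac1{1+\theta}\big)\Big).$$

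Since $g'(\theta)=\log\frac{3\theta}{1+\theta}$, the function $g$ decreases strictly on $[0,\frac12]$, from $\log3$ to $1$. So for each $\nu\in[\frac12,\log3]$ there is a unique $\theta_\nu\in[0,\frac12]$ with $g(\theta_\nu)=\nu+\theta_\nu$. We set

$$\tau(\nu):=\begin{cases}1&\text{if }\nu\le\frac12,\\ \nu+\theta_\nu&\text{if }\frac12\le\nu\le\log3,\\ \nu&\text{if }\nu\ge\log3,\end{cases}\qquad\qquad\gamma:=\tau(1).$$

The equation $g(\gamma-1)=\gamma$ says that $h(1/\gamma)=\log\frac32$, which gives $\gamma=1.1631\ldots$. Note that $\tau(\nu)>\max(1,\nu)$ exactly when $\frac12<\nu<\log3$.

**Theorem 3.** *Write $V=2^{\nu n}$. Over every commutative semiring, Operation 1 is performed deterministically:*

1. *by SEMI-1, in time $\mathcal O^*(2^{\tau(\nu)n})$ and space $\mathcal O^*(N)$;*
2. *by SEMI-2, in space $\mathcal O^*(V)$ and time*
$$\mathcal O^*\big(\max(2^n,V)\min(2^n,V)^{\gamma-1}\big)\subseteq\mathcal O^*(N^\gamma).$$

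*If $V\le2^{n/3}$ then the time of SEMI-2 is $\mathcal O^*(2^n)$.*

Neither architecture inspects the values of the potentials, so both give circuits.

**Theorem 4.** *Let $R$ be a commutative semiring that is not a ring, and fix $0<\nu<\log3$. For all large $n$ there are subsets $D_1,\dots,D_k$ of an $n$-set $C$, of volume at most $2^{\nu n}$, for which each of the following tasks requires a circuit over $R$ with at least $2^{\tau(\nu)n-\mathcal O(\sqrt n\log n)}$ gates:*

1. *computing $Z$ from $\Upsilon_1,\dots,\Upsilon_k$;*
2. *computing $\Phi^{\triangledown D_1},\dots,\Phi^{\triangledown D_k}$ from an arbitrary potential $\Phi$ on $C$.*

For $\nu\ge\log 3$ the time of SEMI-1 is already almost linear in the length of the input, so $\tau$ is the optimal exponent for all $\nu>0$. Over the positive reals, the p-dual performs the first task in time $\mathcal O^*(N)$ with division but no subtraction. The m-dual performs the second in time $\mathcal O^*(N)$ with subtraction but no division. Each inverse in ARCH-2 therefore overcomes a lower bound of its own.

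**Theorem 5.** *Over every commutative semiring, all messages and single-variable marginals of a junction tree can be computed in time $\mathcal O^*(2^{(\gamma-1)w}N_{\mathcal J})\subseteq\mathcal O^*(N_{\mathcal J}^\gamma)$. The space used is within a factor polynomial in $w$ of the space occupied by the factors and messages. If the semiring is not a ring, there are junction trees for which every circuit computing these marginals has at least $N_{\mathcal J}^{\gamma-o(1)}$ gates.*

---

## 4 Shafer-Shenoy Propagation on a Plan

In this section and the next we assume that the sets $D_i$ are distinct. Section 8 removes repeats at an additional cost of $\mathcal O^*(V)$ in time and space.

**Definition 6.** A *plan* is a rooted tree in which each node $u$ has a *scope* $S_u\subseteq C$. The root has scope $C$, the scope of a child is contained in that of its parent, and there are $k$ leaves, with scopes $D_1,\dots,D_k$. The *weight* of the plan is $\sum_u2^{|S_u|}$.

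Storing all the Shafer-Shenoy messages on a plan would take as much space as its weight. The following two functions recompute the upward messages instead.

**Algorithm 7.**

**collect**$(u)$: If $u$ is the leaf with scope $D_i$, return $\Upsilon_i$. Otherwise return $\mathbf 1_{S_u}\prod_v\mathbf{collect}(v)$, the product being over the children $v$ of $u$.

**distribute**$(u,\Phi)$: If $u$ is the leaf with scope $D_i$, set $\Theta_i\leftarrow\Phi$. Otherwise, for each child $v$ of $u$ in turn:

1. Set $\Phi'\leftarrow\Phi\prod_{v'}\mathbf{collect}(v')$, the product being over the other children $v'$ of $u$.
2. Run $\mathbf{distribute}(v,\Phi'^{\,\triangledown S_v})$.

**Lemma 8.** *Suppose that the height of a plan and the number of children of each node are polynomial in $n$. Then $\mathbf{distribute}(\mathrm{root},\mathbf 1_C)$ performs Operation 1 in time $\mathcal O^*(\text{weight})$ and auxiliary space $\mathcal O^*(2^n)$.*

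*Proof.* Let $I(u)$ be the set of indices of the leaves below $u$. By induction, $\mathbf{collect}(u)$ returns $\mathbf 1_{S_u}\prod_{i\in I(u)}\Upsilon_i$. We claim that the potential passed to $u$ by **distribute** is

$$\Big(\mathbf 1_C\prod_{j\notin I(u)}\Upsilon_j\Big)^{\triangledown S_u}.$$

This holds at the root. If it holds at $u$, then by (2) we have $\Phi'=(\mathbf 1_C\prod_{j\notin I(v)}\Upsilon_j)^{\triangledown S_u}$ in Step 1, so it holds at $v$. At the leaves the claim gives the required outputs.

The function **distribute** is called once on each node. The function **collect** is called on a node at most once for each child of each of its ancestors, which is polynomially often. Apart from its recursive calls, a call on $u$ takes time $\mathcal O^*(2^{|S_u|})$. If products are accumulated one term at a time, each level of the recursion holds a constant number of potentials. $\square$

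Taking every $\Upsilon_i$ to be $\mathbf 1_{D_i}$, and starting from $\Phi$ instead of $\mathbf 1_C$, performs the second task of Theorem 4 in the same time.

---

## 5 SEMI-1

SEMI-1 builds a plan of small weight and applies Lemma 8. It treats the sets of each cardinality $d$ separately.

### 5.1 Covering Ratios

Fix $d$. For $d\le m\le n$ define

$$r_m:=\binom nd\Big/\binom md,\qquad\text{so that}\qquad r_n=1,\quad r_{m-1}=\frac{m}{m-d}\,r_m.$$

At least $r_m$ sets of cardinality $m$ are needed to cover all $d$-subsets of $C$. We shall come within a polynomial factor of this for all $m$ at once, using nested sets.

Define *branching numbers* $b_m$, and their running products $B_m$, by

$$B_n:=1,\qquad b_m:=\lceil r_{m-1}/B_m\rceil,\qquad B_{m-1}:=b_mB_m\qquad(d<m\le n).$$

**Lemma 9.** *We have $r_m\le B_m\le2r_m$ and $b_m\le n$.*

*Proof.* The first inequality is immediate, and it gives $b_m\le\lceil m/(m-d)\rceil\le n$. We prove the second by downward induction. If $b_m=1$ then $B_{m-1}=B_m\le2r_m\le2r_{m-1}$. Otherwise $r_{m-1}/B_m>1$, so rounding it up at most doubles it. $\square$

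### 5.2 A Function for Building Plans

The function **cover** takes a set $S$ and a nonempty family $\mathcal L$ of $d$-subsets of $S$. It returns a tree whose leaves are some of the members of $\mathcal L$. Each call works on its own copy of its family.

**Algorithm 10.** **cover**$(S,\mathcal L)$:

Let $m:=|S|$ and create a node $u$ with scope $S$. If $m=d$, return $u$. Otherwise repeat the following $b_m$ times, stopping early if $\mathcal L$ becomes empty, and then return the tree rooted at $u$.

1. Choose an $x\in S$ that lies in the fewest members of $\mathcal L$.
2. Let $\mathcal L'$ consist of exactly $\lceil(1-d/m)|\mathcal L|\rceil$ members of $\mathcal L$ that avoid $x$.
3. Attach $\mathbf{cover}(S\setminus\{x\},\mathcal L')$ below $u$.
4. Delete from $\mathcal L$ the scopes of the leaves of the attached tree.

Step 2 is possible because the average element of $S$ lies in a fraction $d/m$ of the members of $\mathcal L$. Note that a set which enters $\mathcal L'$ but does not reach a leaf remains available to later branches.

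The function imitates a critical branching process. If the elements $x$ were random, a given $d$-set would lie in about one scope per level, and would survive to the bottom with probability at least about $1/n$. Branching processes are used in a similar way for tree codes in source coding [14].

**Lemma 11.**

1. *The leaves of $\mathbf{cover}(S,\mathcal L)$ have distinct scopes, all in $\mathcal L$. With $m=|S|$, there are at least $\pi_m|\mathcal L|$ leaves, where $\pi_m:=\dfrac{r_m}{(m-d+1)B_m}$.*
2. *The tree $\mathbf{cover}(C,\mathcal L)$ has at most $2r_m$ nodes whose scope has cardinality $m$. It is built in time $\mathcal O^*(|\mathcal L|)$.*

*Proof.* 1. The family $\mathcal L'$ is never empty, so every leaf comes from a call with $m=d$, in which $\mathcal L=\{S\}$. Step 4 makes the scopes of the leaves distinct.

We prove the count by induction on $m$. It holds for $m=d$ because $\pi_d\le1$. For $m>d$, each repetition deletes at least a fraction

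$$z:=\Big(1-\frac dm\Big)\pi_{m-1}=\frac{r_m}{(m-d)B_{m-1}}$$

of the current family. Since $(1-z)^{b_m}\le1/(1+b_mz)$, the fraction deleted in all is at least

$$\frac{b_mz}{1+b_mz}=\frac{r_m}{(m-d)B_m+r_m}\ge\pi_m.$$

2. There are at most $B_m\le2r_m$ calls at level $m$. There are also at most $|\mathcal L|$, since each produces a leaf. By downward induction, each of them receives at most $|\mathcal L|/r_m+(n-m)$ sets. Together they therefore receive at most $(n+2)|\mathcal L|$ sets. Apart from its recursive calls, a call takes time polynomial in $n$ for each set that it receives. $\square$

### 5.3 Performing Operation 1

**Algorithm 12. SEMI-1:**

1. Create a root with scope $C$.
2. For each $d\in\{0,\dots,n\}$, let $\mathcal L$ be the family of the sets $D_i$ of cardinality $d$. While $\mathcal L$ is nonempty, attach $\mathbf{cover}(C,\mathcal L)$ below the root and delete the scopes of its leaves from $\mathcal L$.
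3. Run $\mathbf{distribute}(\mathrm{root},\mathbf 1_C)$.

We have $\pi_n\ge1/(n+1)$ and $|\mathcal L|\le2^n<e^{n+1}$. Hence the loop in Step 2 runs at most $(n+1)^2$ times for each $d$. The result is a plan of height at most $n+1$, in which each node has at most $(n+1)^3$ children. It is built in time and space $\mathcal O^*(k)$. By Lemma 8, the algorithm is correct and uses space $\mathcal O^*(N)$.

### 5.4 Time Complexity

Define $f_d(m):=2^mr_m$. Expanding the factorials gives, for $0\le t\le n-d$,

$$f_d(d+t)=2^{d+t}\binom{n+t}{d+t}\Big/\binom{n+t}{t}\ \le\ 3^{n+t}\Big/\binom{n+t}t.\tag{3}$$

The inequality holds because the numerator is one term in the expansion of $(2+1)^{n+t}$.

**Lemma 13.** *The time taken by SEMI-1 is:*

1. *$\mathcal O^*\big(2^{\theta n}V+2^{g(\theta)n}\big)$, uniformly for $\theta\in[0,\frac12]$;*
2. *$\mathcal O^*\big(2^n+\sum_i4^{|D_i|}\big)$.*

*Proof.* Let $k_d$ be the number of sets $D_i$ of cardinality $d$. The trees built for these sets have, in all, at most $\min(k_d,\,2(n+1)^2r_m)$ nodes at level $m$. By Lemma 8, it therefore suffices to bound

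$$\min\big(k_d2^m,\ f_d(m)\big)$$

for each $d\le m\le n$. The ratio $f_d(m)/f_d(m-1)=2(m-d)/m$ is nondecreasing in $m$. So on any interval $f_d$ attains its maximum at an endpoint. Also $f_d(n)=2^n$.

1. Let $t:=\lceil\theta n\rceil$. If $m\le d+t$ then $k_d2^m\le2^tV$. If $m>d+t$ then $f_d(m)\le\max(2^n,f_d(d+t))$. By (3) and (1),
$$f_d(d+t)\le(n+t+1)\,2^{g(t/n)n}\le3(n+t+1)\,2^{g(\theta)n},$$
where the last step uses $g'<\log3$. Finally, $2^n\le2^{g(\theta)n}$.

2. If $m\le2d$ then $k_d2^m\le k_d4^d$. From $m=2d$ onward $f_d$ is nondecreasing, so there $f_d(m)\le2^n$. $\square$

*Proof of Theorem 3, item 1.* If $\nu\le\frac12$ then $\sum_i4^{|D_i|}\le V^2\le2^n$, and we use item 2 of Lemma 13. Otherwise we use item 1, with $\theta=\theta_\nu$ if $\nu\le\log3$ and with $\theta=0$ if $\nu>\log3$. The space bound was shown in Section 5.3. $\square$

---

## 6 SEMI-2

SEMI-1 stores potentials on all of $C$, which is too much when $V$ is far below $2^n$. SEMI-2 avoids this by conditioning, a standard way to trade time for space [8, 15]. When $V$ is small, a careful choice of the free variables makes the conditioning cost almost nothing.

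**Lemma 14.** *If $s\le n/3$, there is an $s$-subset $F$ of $C$ with $\sum_i4^{|D_i\cap F|}\le V$.*

*Proof.* For a uniformly random $s$-subset $F$ and any $D\subseteq C$,

$$\mathbb E\,4^{|D\cap F|}=\sum_{U\subseteq D}3^{|U|}\Pr(U\subseteq F)\le\sum_{U\subseteq D}(3s/n)^{|U|}\le2^{|D|}.$$

Now sum over the sets $D_i$. $\square$

Section 8 shows how to find $F$ deterministically in time $\mathcal O^*(k)$.

### 6.1 Performing Operation 1

**Algorithm 15. SEMI-2:**

If $V\ge2^n$, run SEMI-1. Otherwise let $s:=\lfloor\log V\rfloor$ and choose an $s$-subset $F$ of $C$, as in Lemma 14 if $V\le2^{n/3}$ and arbitrarily if not. Set every $\Theta_i$ to zero. Then, for each $A\subseteq C\setminus F$ in turn:

1. Define $\Upsilon_i^A$ on $D_i\cap F$ by $\Upsilon^A_i(Y):=\Upsilon_i(Y\cup(A\cap D_i))$.
2. Run SEMI-1 on the set $F$ and the potentials $\Upsilon^A_i$, obtaining outputs $\Theta^A_i$.
3. For each $i$ and each $Y\subseteq D_i\cap F$, add $\Theta^A_i(Y)$ to $\Theta_i(Y\cup(A\cap D_i))$.

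The algorithm is correct because it groups the terms of the sum defining each value of $\Theta_i$ by their labelling $A$ of $C\setminus F$.

### 6.2 Time and Space Complexity

*Proof of the rest of Theorem 3.* By Lemma 13 with $\theta=\gamma-1$, SEMI-1 takes time

$$\mathcal O^*\big(2^{(\gamma-1)n}(V+2^n)\big).\tag{4}$$

This settles the case $V\ge2^n$, in which $N\le2V$.

Otherwise, each instance in Step 2 has $s$ variables and volume at most $V$, where $2^s\le V<2^{s+1}$. It needs space $\mathcal O^*(V)$, which is reused, and by (4) it needs time $\mathcal O^*(V^\gamma)$. There are $2^{n-s}\le2^{n+1}/V$ instances, so the total time is $\mathcal O^*(2^nV^{\gamma-1})$.

If $V\le2^{n/3}$, then Lemma 14 and item 2 of Lemma 13 bound the time for each instance by $\mathcal O^*(V)$. The total is then $\mathcal O^*(2^n)$. $\square$

*Proof of the upper bound in Theorem 5.* In the inward phase, a non-root vertex $C$ runs SEMI-2 on its factors, the messages from its children, and the constant potential $1$ on the intersection with its parent. The output belonging to this last potential is the message to the parent.

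In the outward phase, $C$ runs SEMI-2 on its factors, all its incoming messages, and the potentials $\mathbf 1_{\{x\}}$ for $x\in C$. The outputs include its outgoing messages and the marginals of its variables.

Both runs have volume at most

$$V_C:=2|C|+\sum_H2^{|C\cap H|}+\sum_{\Lambda\in\mathcal F(C)}2^{|\sigma(\Lambda)|},$$

where $H$ ranges over the neighbours of $C$. They use space $\mathcal O^*(V_C)$ and time $\mathcal O^*(2^{(\gamma-1)w}(2^{|C|}+V_C))$. Charging each edge to its lower endpoint shows that $\sum_CV_C=\mathcal O(N_{\mathcal J})$. Finally, $2^w\le N_{\mathcal J}$. $\square$

---

## 7 Lower Bounds

We first reduce to monotone boolean circuits. We then choose families of sets in which any moderately large group has a large union, and show that such families are hard for both tasks of Theorem 4.

### 7.1 Reduction to the Boolean Semiring

The next lemma is a known fact about semirings. We include its short proof.

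**Lemma 16.** *If $R$ is not a ring, there is a semiring homomorphism $\chi:R\to\mathbb B$.*

*Proof.* Call an ideal $I$ of $R$ *strong* if $a+b\in I$ implies $a\in I$. The elements that have an additive inverse form a strong ideal not containing $1$. By Zorn's lemma, there is a maximal strong ideal $I$ not containing $1$.

If $a\notin I$, then $\{b:ab\in I\}$ is a strong ideal that contains $I$ but not $1$, so it equals $I$. Hence $ab\notin I$ exactly when neither $a$ nor $b$ is in $I$. Also $a+b\in I$ exactly when both are in $I$. So we may let $\chi$ be $0$ on $I$ and $1$ elsewhere. $\square$

Take a circuit over $R$ for either task, restrict its inputs to $0$ and $1$, and apply $\chi$ at every node. This gives a circuit over $\mathbb B$ for the same task, with the same number of gates. It therefore suffices to treat $R=\mathbb B$.

### 7.2 Dispersed Families

**Definition 17.** For $m\le n$, the sequence $D_1,\dots,D_k$ is *$(L,m)$-dispersed* if any $L$ of its terms have a union of cardinality at least $m$.

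**Lemma 18.** *Let $d<m\le n$, $L\ge2$ and $k\le r_m2^{-n/L}$. Then there is an $(L,m)$-dispersed sequence of $k$ sets of cardinality $d$.*

*Proof.* Choose the sets independently and uniformly. Each lies in a given $m$-set with probability $1/r_m$. So the probability that some $m$-set contains $L$ of them is at most $2^n\binom kLr_m^{-L}\le1/L!<1$. $\square$

In Sections 7.3 and 7.4 we fix an $(L,m)$-dispersed sequence. An *entry* is a pair $(i,Y)$ with $Y\subseteq D_i$. A labelling $A\subseteq C$ selects the $k$ entries

$$E_A:=\{(i,A\cap D_i):1\le i\le k\}.$$

Any $L$ distinct entries of $E_A$ have distinct indices, so they determine $A$ on at least $m$ variables. Hence:

$$\text{any }L\text{ distinct entries lie together in }E_A\text{ for at most }2^{n-m}\text{ labellings }A.\tag{5}$$

### 7.3 The Cost of the Total

We identify the entry $(i,Y)$ with the boolean input $\Upsilon_i(Y)$. Then $Z=1$ exactly when, for some $A$, every entry of $E_A$ is true.

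The proof follows Razborov's method of approximations [16], with sunflower-like families of the kind used in [17, 18]. The usual form of the method discards a labelling as soon as one gate handles it badly, which would give a bound of only about $2^m$. We let each labelling survive about $k/(Ln)$ such gates, and this gains the extra factor of $k$.

Let $\rho:=6n+4$ and $\lambda:=2^{n-m}\rho^L$. A *cluster* is a nonempty set $Q$ of labellings together with a set $c$ of fewer than $L$ entries, its *core*, such that:

- $c\subseteq E_A$ for all $A\in Q$;
- every entry outside $c$ lies in $E_A$ for at most $|Q|/\rho$ of the labellings $A\in Q$.

**Lemma 19.** *Every set $X$ of labellings can be partitioned into clusters and a remainder of at most $\lambda$ labellings.*

*Proof.* It suffices to find one cluster inside $X$ when $|X|>\lambda$. Start with $Q=X$ and $c=\emptyset$. While some entry $e\notin c$ lies in $E_A$ for more than $|Q|/\rho$ of the $A\in Q$, add $e$ to $c$ and keep only those $A$ in $Q$. After $L$ such steps we would have $|Q|>2^{n-m}$, contradicting (5). So the process stops earlier, at a cluster. $\square$

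**Theorem 20.** *If $k\le2^n$, then every monotone boolean circuit for $Z$ has at least*

$$\Big\lfloor\frac k{8L(n+2)}\Big\rfloor\,\frac{2^m}{(6n+4)^L}$$

*gates.*

*Proof.* Let $q:=\lfloor k/(8L(n+2))\rfloor$. We may assume that $q\ge1$. Suppose, for a contradiction, that a circuit with $G$ gates computes $Z$ and that $G\lambda<q2^n$. In particular, $G<4^n$.

Say that a node *accepts* $A$ if it has value $1$ when exactly the entries in $E_A$ are true. The output accepts every labelling. We shall find a labelling whose acceptance rests on only a small part of $E_A$.

*Step 1: construction.* Each labelling $A$ has a *charge*, initially $0$, and a set $T_A\subseteq E_A$, initially empty. It is *live* while its charge is less than $q$. We maintain that $|T_A|$ is at most $2L$ times the charge of $A$.

We process the inputs and constants first, and then the gates in order. Whenever a node $u$ accepts a labelling $A$ that is live when $u$ is reached, we define a set $c(u,A)\subseteq E_A$ of at most $L$ entries. If $u$ is the input $e$, this set is $\{e\}$. If $u$ is the constant $1$, it is empty. The constant $0$ accepts nothing.

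Now let $u$ be a gate, and let $X$ be the set of live labellings that it accepts. For $A\in X$, the *witnesses* are both predecessors of $u$ if $u$ is an $\wedge$-gate, and one predecessor accepting $A$ if $u$ is an $\vee$-gate. Put

$$U(u,A):=T_A\cup\bigcup_{v\text{ a witness}}c(v,A).$$

This is a subset of $E_A$ of size at most $2L(q-1)+2L=2Lq$. Partition $X$ by Lemma 19.

- If $A$ is in a cluster, let $c(u,A)$ be the core of that cluster.
- If $A$ is in the remainder, let $c(u,A):=\emptyset$, set $T_A\leftarrow U(u,A)$, and add $1$ to the charge of $A$.

Write $T_A^u$ for the value of $T_A$ just after $u$ is processed. These sets only grow. The total charge is at most $G\lambda<q2^n$, so some labelling $A^*$ is live at the end. With $o$ the output node, the set

$$T^*:=T^o_{A^*}\cup c(o,A^*)$$

has at most $2Lq$ entries.

*Step 2: the sets act as certificates.* Let $W$ be a set of entries, and consider the input in which exactly the entries of $W$ are false. Say that $W$ *destroys* a cluster $(Q,c)$ formed at a gate $u$ if it meets $U(u,A)\setminus c$ for every $A\in Q$.

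Suppose that $W$ destroys no cluster. We claim that, whenever $c(u,A)$ is defined,

$$W\cap\big(T^u_A\cup c(u,A)\big)=\emptyset\quad\Longrightarrow\quad u\text{ has value }1.\tag{6}$$

This is clear for inputs and constants. Let $u$ be a gate, and assume (6) for the earlier nodes. If $W$ misses $U(u,A')$ for some $A'\in X$, then the witnesses for $A'$ have value $1$, and so does $u$.

If $A$ is in the remainder, then $T_A^u=U(u,A)$, so we take $A'=A$. If $A$ is in a cluster $(Q,c)$, then $W$ misses $c$ by hypothesis. As the cluster is not destroyed, $W$ also misses $U(u,A')\setminus c$ for some $A'\in Q$. This proves (6).

*Step 3: a random input.* Put each entry into $W$ independently with probability $p:=(n+2)/k$. Note that $2Lqp\le\frac14$. We bound the probabilities of three events.

First, $W$ misses some $E_A$ with probability at most $2^ne^{-pk}<\frac14$.

Second, $W$ meets $T^*$ with probability at most $2Lqp\le\frac14$.

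Third, fix a cluster $(Q,c)$ formed at a gate $u$. For an entry $e$, let $\alpha_e$ be the fraction of the $A\in Q$ with $e\in U(u,A)\setminus c$. Then $\alpha_e\le1/\rho$ and $\sum_e\alpha_e\le2Lq$. If $W$ destroys the cluster, then $\sum_{e\in W}\alpha_e\ge1$. Since $2^y\le1+y$ on $[0,1]$,

$$\mathbb E\,2^{\rho\sum_{e\in W}\alpha_e}\le\prod_e(1+p\rho\alpha_e)\le\exp(\rho/4)\le2^{\rho/2}.$$

By Markov's inequality, the cluster is destroyed with probability at most $2^{-\rho/2}=8^{-n}/4$. There are at most $G2^n<8^n$ clusters, so some cluster is destroyed with probability at most $\frac14$.

Hence there is a $W$ for which none of the three events occurs. On the corresponding input, the output has value $1$ by (6). But $W$ meets every $E_A$, so $Z=0$. This is a contradiction. $\square$

### 7.4 The Cost of Marginalising

The inputs are now the values $\Phi(A)$. For each entry $e$ there is an output, equal to $\bigvee_{A:\,e\in E_A}\Phi(A)$. The following is the classical kind of bound for boolean sums, due to Nechiporuk, Mehlhorn and Pippenger (see [19, 20]), in the form that we need.

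**Theorem 21.** *If $|D_i|<m$ for all $i$, then every monotone boolean circuit for these outputs has at least $k2^m/(2L)$ gates.*

*Proof.* For a node $u$, define:

- $X(u)$, the set of labellings $A$ such that $u=1$ when $\Phi$ is true only at $A$;
- $Y(u)$, the set of entries $e$ such that $u=0$ when $\Phi$ is true exactly at the labellings $A$ with $e\notin E_A$.

By monotonicity, $A\in X(u)$ and $e\in Y(u)$ imply $e\in E_A$. Call $u$ *large* if $|X(u)|>2^{n-m}$. By (5), a large node has $|Y(u)|<L$. Say that a large node *covers* the pairs in $X(u)\times Y(u)$.

The outputs are large, and they cover all $k2^n$ pairs $(A,e)$ with $e\in E_A$. Inputs and constants cover nothing. We now count the pairs first covered by a large gate $u$ with predecessors $v$ and $v'$.

If $u=v\wedge v'$, then $X(u)=X(v)\cap X(v')$ and $Y(u)=Y(v)\cup Y(v')$. Both predecessors are large, and $u$ covers no new pair.

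If $u=v\vee v'$, then $X(u)=X(v)\cup X(v')$ and $Y(u)=Y(v)\cap Y(v')$. In a new pair $(A,e)$, the labelling $A$ must come from a predecessor that is not large. So there are at most $2\cdot2^{n-m}L$ new pairs.

Dividing $k2^n$ by this number gives the bound. $\square$

### 7.5 Choosing the Parameters

*Proof of Theorem 4.* Let $L:=\lceil\sqrt n\rceil$. Suppose that $d<m\le n$ and

$$8L(n+2)\le k\le r_m2^{-n/L}.\tag{7}$$

Then $k\le2^n$, and Lemma 18 gives a dispersed sequence of volume $k2^d$. By Lemma 16 and Theorems 20 and 21, both tasks require $k2^{m-\mathcal O(\sqrt n\log n)}$ gates for this sequence. To check (7) we use

$$r_m=\prod_{j=0}^{d-1}\frac{n-j}{m-j}\ge(n/m)^d.\tag{8}$$

*Case $\frac12<\nu<\log3$.* Let $\theta:=\theta_\nu$, which lies in $(0,\frac12)$. Set

$$t:=\lfloor\theta n\rfloor,\qquad m:=\lfloor2(n+t)/3\rfloor,\qquad d:=m-t,\qquad k:=\lfloor r_m2^{-n/L}\rfloor.$$

Then $m/n\to2(1+\theta)/3<1$ and $d/n\to(2-\theta)/3>0$. By (8), $r_m$ grows exponentially, so (7) holds for large $n$.

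Since $\frac23+h(\frac23)=\log3$, estimate (1) shows that for this choice of $m$ the inequality in (3) is tight up to a polynomial factor. Therefore

$$2^mr_m=2^{g(\theta)n+\mathcal O(\log n)},\qquad 2^dr_m=2^{\nu n+\mathcal O(\log n)}.$$

Hence $k2^d\le2^{\nu n}$ for large $n$, while $k2^m=2^{\tau(\nu)n-\mathcal O(\sqrt n)}$.

*Case $0<\nu\le\frac12$.* Set

$$d:=\lfloor\nu n/2\rfloor,\qquad m:=n-\lceil\sqrt n\log n\rceil,\qquad k:=8L(n+2).$$

By (8), $r_m\ge2^{\Omega(\sqrt n\log n)}$, so (7) holds for large $n$. Also $k2^d\le2^{\nu n}$ and $k2^m\ge2^{n-\mathcal O(\sqrt n\log n)}$. $\square$

*Proof of the lower bound in Theorem 5.* Take the sets of Theorem 4 for $\nu=1$, and the junction tree with the single vertex $C$ and the factors $\Upsilon_i$. Then $2^n\le N_{\mathcal J}\le2^{n+1}$. One addition turns the marginal of any variable into $Z$, which requires $2^{\gamma n-o(n)}$ gates. $\square$

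In the sum-product and max-product semirings, $\chi$ only records whether a value is nonzero. So there the bounds also hold for circuits that approximate the answers within any finite factor independent of the input. By continuity, it is enough that they do so on strictly positive potentials.

---

## 8 Implementation Details

**Tables.** A potential on $X$ is stored as an array indexed by the bit strings of length $|X|$. Passing from the index of $A$ to the index of $A\cap D$ takes $\mathcal O(n)$ steps. So a product of two potentials, or a marginal, that involves only variables of $X$ takes time $\mathcal O^*(2^{|X|})$.

**Repeated sets.** We group equal sets $D_i$ by radix sort, in time $\mathcal O^*(k)$. Suppose that $\Upsilon_{i_1},\dots,\Upsilon_{i_a}$ are all the input potentials on a set $D$. We replace them by their product. If $\Theta$ is the output belonging to that product, then by (2)

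$$\Theta_{i_j}=\Theta\,\Big(\prod_{l<j}\Upsilon_{i_l}\Big)\Big(\prod_{l>j}\Upsilon_{i_l}\Big).$$

All the prefix and suffix products are found in time and space $\mathcal O^*(a2^{|D|})$. The total overhead is $\mathcal O^*(V)$, which both bounds of Lemma 13 absorb.

**Finding $F$.** We use conditional expectations. Suppose that $F_0$ has been chosen and that the rest of $F$ is uniformly random. Put $n':=n-|F_0|$, $s':=s-|F_0|$ and $a_i:=|D_i\setminus F_0|$. The expected value of $\sum_i4^{|D_i\cap F|}$ is then

$$\binom{n'}{s'}^{-1}\sum_i4^{|D_i\cap F_0|}\sum_j4^j\binom{a_i}j\binom{n'-a_i}{s'-j}.$$

This can be computed exactly in time $\mathcal O^*(k)$. It is the average of the corresponding values for $F_0\cup\{x\}$, over $x\in C\setminus F_0$. So we can add one element at a time without increasing it, and after $s$ steps we have a set as in Lemma 14.

---

## 9 Conclusion

Without division and subtraction, the worst-case exponent of junction tree propagation rises from $1$ to exactly $\gamma=1.1631\ldots$. The exponent is the same over every commutative semiring that is not a ring, and it is attained in essentially the space of Shafer-Shenoy propagation. For a vertex of $n$ variables and tables of volume $2^{\nu n}$, the optimal number of operations is $2^{(\tau(\nu)+o(1))n}$.

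Two questions are left open. The first is whether the finer exponent $\tau(\nu)$ can be attained in space $\mathcal O^*(V)$ when $\frac13<\nu<1$. Theorem 3 attains it in that space for all other $\nu$. The second is whether all of Operation 1 can be performed in almost linear time over the reals when exactly one of division and subtraction is allowed.
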